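# Exploration in RLHF with Neural Rewards: Tight Query Exponents beyond the Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning from Human Feedback (RLHF) needs few human queries when the reward is linear. Du et al. (2024) also treat rewards given by infinitely wide two-layer ReLU networks with bounded weights. We determine how many queries this class requires. For input dimension $d$, weight bound $R$, effective horizon $H$ and accuracy $\varepsilon$, the minimax number of comparisons in high dimension is $d^{\Theta((RH/\varepsilon)^2)}$. No polynomial bound is possible, even when the transfer error is zero. The neural tangent kernel (NTK) ball, through which this class is usually analyzed, requires $d^{\Theta((RH/\varepsilon)^4)}$ queries, and the elliptical bonus of Du et al. pays this higher price even on the smaller class. Our main tool is a cascade of ridge regressions, which gives an $L^1$ counterpart of the elliptical potential argument for arbitrary sequences of inputs.

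## 1 Introduction

In RLHF (Christiano et al., 2017), an agent learns a policy from human comparisons of trajectories. Comparisons are expensive, so a basic question is how many are needed.

Du et al. (2024) study this question for policy optimization with exploration. Their neural algorithm, NN-PG-RLHF, assumes that the reward lies in $\mathcal F_{R,\infty}$, the class of infinitely wide networks with uniformly bounded weights (Rahimi & Recht, 2008). It explores with an elliptical bonus built from the tangent features of a network of width $m$. The reward estimation term in their Theorem 5.2 decays polynomially in the number of comparisons. However, its prefactor grows with $m$, and the theorem is not converted into a query complexity.

We ask how good a guarantee for this class can be. The class lies inside an NTK ball, and elliptical bonuses use only this inclusion. We show that the inclusion is costly: it squares the exponent of $d$ (Table 1).

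| Reward class | Algorithm | Number of queries |
|---|---|---|
| Bounded weights, $\mathcal F_{R,\infty}$ | Best possible | $d^{\Theta((RH/\varepsilon)^2)}$ |
| $L^p$ weights, $2<p<\infty$ | Best possible | $d^{\Theta((RH/\varepsilon)^{2p/(p-1)})}$ |
| NTK ball, $p=2$ | Best possible | $d^{\Theta((RH/\varepsilon)^4)}$ |
| Bounded weights, $\mathcal F_{R,\infty}$ | Wide NN-PG-RLHF, tuned as its bound requires | $d^{\Omega((RH/\varepsilon)^4)}$ |

*Table 1. Query complexity when the displayed power of $RH/\varepsilon$ lies between a large constant and $\sqrt d$.*

The main difficulty is attaining the smaller exponent. Bounded weights call for approximating a new feature in $L^1$ by features already labeled. The states may be arbitrary and may depend on earlier answers, and $L^1$ has no orthogonal projection to work with. We average many ridge regressions and choose their training sets so that the averaged error is concentrated on a small fraction of the neurons.

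Our contributions are as follows.

- We prove a query lower bound for all algorithms. Superpolynomial bounds persist with zero transfer error. They also persist with two actions when every $Q^\pi$ lies in the class.
- We design CASCADE-RLHF, which attains the optimal exponent up to a constant factor in high dimension, using any known-reward RL algorithm as a subroutine.
- We show that the $\epsilon$-eluder dimension of $\mathcal F_{R,\infty}$ is $d^{\Theta(R^2/\epsilon^2)}$ in the same regime, which is of use beyond RLHF.

## 2 Related Work

**RLHF.** For linear rewards, Zhan et al. (2024) and Schlaginhaufen et al. (2025) obtain query bounds polynomial in $d$ and $1/\varepsilon$. For general classes, Wang et al. (2023) and Ben Yahmed et al. (2026) give guarantees in terms of eluder-type dimensions (Russo & Van Roy, 2013). Our outer loop is the familiar optimistic scheme of KWIK learning (Li et al., 2008) and PC-PG (Agarwal et al., 2020). What is new is the test that declares a state-action pair known.

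**Kernels and networks.** Long & Han (2021) prove a curse of dimensionality for RL with kernel rewards, even with known transitions and finitely many actions. Chen et al. (2023) study $L^p$ random feature spaces, and characterize uniform learning of kernel balls by their spectra. Kassraie & Krause (2022) bound the NTK information gain in fixed dimension, and Ma & Scarlett (2026) give general kernel bandit lower bounds in terms of information gain. Our endpoint $p=2$ is what this theory predicts, and we include it for comparison. We know of no earlier exploration bound in high dimension that benefits from $p>2$. Dong et al. (2021) and Dong & Ma (2023) prove exponential lower bounds for ReLU classes whose weights need not have a bounded density.

**Polynomial approximation.** The exponents $4$ and $2$ also occur for Gaussian halfspaces, as the degrees $\epsilon^{-4}$ and $\epsilon^{-2}$ of $L^2$ and $L^1$ approximation (Kalai et al., 2008; Diakonikolas et al., 2010). Our lower bound borrows moment matching along nearly orthogonal directions from statistical query lower bounds (Diakonikolas et al., 2021). Polynomial approximation alone does not give our upper bound, because extrapolation can amplify the approximation error by the square root of the number of monomials (Lattimore et al., 2020). Our kernel is related to that of Shalev-Shwartz et al. (2011), and its analysis uses complete Pick kernels (Agler & McCarthy, 2002).

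## 3 Formulation

We consider a discounted MDP with initial state $s_{\rm init}$, unobserved reward $r(s,a)\in[0,1]$ and effective horizon $H=1/(1-\gamma)$. Write $V^\pi$ for the value of $\pi$ at $s_{\rm init}$ and $d^\pi$ for its normalized discounted occupancy measure. The features $\phi(s,a)\in\mathbb R^d$ are known and have norm at most $1$.

A query consists of two trajectories, which may start at any visited pairs and may have any lengths. The first is preferred with probability $1/(1+e^{-\Delta})$, where $\Delta$ is the difference of their reward sums. Answers are independent, including for repeated queries. Our algorithm submits only one-step trajectories, which the geometric termination rule of Du et al. produces with probability $1-\gamma$.

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $d\ge2$, $R\ge1$, $0<\varepsilon\le H/3$, $p\in[2,\infty]$ and $1/p+1/q=1$. We set

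$$
k=\Big(\frac{RH}{\varepsilon}\Big)^{2q},\qquad L(d,k)=\min\{d,k\}\,\log\Big(1+\frac{\max\{d,k\}}{\min\{d,k\}}\Big).
$$

### 3.1 Neural Function Approximation

For $w\sim\mathcal N(0,I_d)$ and $\nu:\mathbb R^d\to\mathbb R^d$, define

$$
\psi_x(w)=\mathbb 1\{w^\top x>0\}\,x,\qquad f_\nu(x)=\mathbb E\big[\psi_x(w)^\top\nu(w)\big].
$$

Let $\mathcal F_{R,p}$ consist of the $f_\nu$ for which $\sqrt d\,\|\nu(w)\|_\infty$ has $L^p$ norm at most $R$. Let $\mathcal G_{R,p}\supseteq\mathcal F_{R,p}$ be defined in the same way with $\|\nu(w)\|_2$. Then $\mathcal F_{R,\infty}$ is the class of Du et al., and $\mathcal G_{R,2}$ is the NTK ball. Every rotation-invariant law of $w\neq0$ gives the same classes, since $\psi_x(w)$ depends only on $w/\|w\|$.

**Assumption 3.1 (Realizability).** $r=f\circ\phi$, where $f\in\mathcal F_{R,p}$ in the lower bounds and $f\in\mathcal G_{R,p}$ in the upper bounds.

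Du et al. add the known initial network to $f_\nu$. We use the usual mirrored initialization, in which neurons come in pairs with opposite output weights, so this offset is zero.

We do not impose their anti-concentration condition (their Assumption 3.3), which serves to linearize a finite network. As stated it cannot hold: $d^\pi_{s',a'}$ has an atom at $(s',a')$, and the test direction can be orthogonal to $\phi(s',a')$.

### 3.2 Query Complexity

Let $\mathsf Q(\mathcal F)$ be the smallest query budget with which some algorithm finds an $\varepsilon$-optimal policy, with probability at least $2/3$, in every finite MDP with reward in $\mathcal F$. Environment samples are not counted.

## 4 Lower Bounds for Neural Function Approximation

### 4.1 Lower Bounds for All Algorithms

**Theorem 4.1.** If $k\ge C$, then $\log\mathsf Q(\mathcal F_{R,p})\ge c\,L(d,k)$. This holds even if the transitions are known and each query reveals the exact reward at every step of both trajectories.

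The difficulty survives two natural structural assumptions.

**Theorem 4.2.** The following hold for rewards in $\mathcal F_{R,\infty}$.

(i) Let $\varepsilon\le1/3$ and $R/\varepsilon\ge C$. There is a family of MDPs that requires $\exp(cL(d,R^2/\varepsilon^2))$ queries and satisfies the baseline policy assumption of Du et al. for every $c_{\rm base}$. If the initial policy has full support, its neural transfer error $\varepsilon^{\rm NN}_{\rm bias}$ is zero with probability tending to one as $m\to\infty$.

(ii) There is a family with two actions, known deterministic transitions, $d=O(H)$ and $R=O(H^{3/2})$, in which every $Q^\pi$ lies in $\mathcal F_{R,\infty}$. Accuracy $0.1$ on this family requires at least $2^{\lfloor H\rfloor}/3-1$ queries.

Part (ii) contrasts with the linear case, where realizability of every $Q^\pi$ gives polynomial sample complexity in episodic RL (Weisz et al., 2023).

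*Proof Sketch.* We construct a bounded function whose first $2n$ Gaussian moments vanish and whose correlation with the step function is of order $n^{-1/2}$. Used as a weight profile along a direction $u$, it gives a network that decays like $(u^\top x)^{2n}$. Inverting a diagonally dominant matrix turns these networks into exact indicators of single points. Such an indicator has height of order $Rn^{-1/(2q)}$, and the agent must search for it. See Appendix A. $\square$

### 4.2 Lower Bound for Elliptical Exploration

NN-PG-RLHF gives a bonus to each pair whose tangent feature satisfies $\psi^\top\hat\Sigma_{\rm cov}^{-1}\psi\ge\beta$. At a state where some action has a bonus, it plays uniformly among those actions. Each phase makes at least one query.

**Theorem 4.3.** Let $\beta\le c$, and let the regularizer be $\zeta_{\rm cov}=1$, as in Du et al. There is an MDP with reward in $\mathcal F_{1,\infty}$ on which the following holds with probability tending to one as $m\to\infty$. If NN-PG-RLHF runs at most $\exp(cL(d,\beta^{-2}))$ phases, its output has suboptimality at least $1/60$.

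**Remark.** The full bound in the appendix of Du et al. contains the term $12RH\sqrt{\beta\zeta_{\rm cov}}$. Making this at most $\varepsilon$ forces $\beta^{-2}\ge(RH/\varepsilon)^4$, which gives the last row of Table 1.

## 5 RLHF with the Optimal Query Exponent

### 5.1 Algorithm CASCADE-RLHF

Fix an integer $n\ge2$, and put

$$
J=n^2,\qquad \kappa_j=(1+j/J)^{-3/2},\qquad G(y,z)=\sum_{j\ge0}\kappa_j(y^\top z)^j .
$$

Let $\bar\kappa=\sum_j\kappa_j\le3J$ and $\lambda=4\bar\kappa$. For a list $Z$ of unit vectors and a unit vector $x$, define the ridge coefficients and the residual signed measure by

$$
\mathbf c=(G(Z,Z)+\lambda I)^{-1}G(Z,x),\qquad \alpha=\delta_x-\sum_{z\in Z}c_z\delta_z .
$$

We track the moment tensors of $\alpha$ and their increments:

$$
X_j=\int y^{\otimes j}\,d\alpha(y),\qquad Y_j=X_{j+1}-x\otimes X_j=\int(y-x)\otimes y^{\otimes j}\,d\alpha(y).
$$

**The Cascade.** A cascade keeps $n$ lists $Z_1,\dots,Z_n$, initially empty. Given $x$, it computes $\alpha^l,X^l,Y^l$ for each list $Z_l$. Level $l$ *passes* if

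$$
\text{(T1)}\quad\sum_{j\le n}\kappa_j\|X^l_j\|^2\le n^{-2}
\qquad\text{and}\qquad
\text{(T2)}\quad\sum_{l'<l}\sum_{j\ge0}\kappa_j\langle Y^l_j,Y^{l'}_j\rangle\le1 .
$$

If all levels pass, $x$ is *certified*. Its coefficients $\bar c_z$ are then defined by $\frac1n\sum_l\alpha^l=\delta_x-\sum_z\bar c_z\delta_z$. Otherwise $x$ may be *stored*, which appends it to the first list that fails. Both tests are finite sums of values of $G$ or its truncation, and neither uses labels.

**Assumption 5.1 (Known-reward RL).** Given a known reward $u$ with values in $[-1,1]$, a subroutine $\mathtt{Opt}(u)$ returns an $\varepsilon_{\rm opt}$-optimal policy for $u$, with any prescribed confidence.

In finite MDPs this holds for every $\varepsilon_{\rm opt}>0$, with polynomially many environment samples and no queries (Fiechter, 1994).

**Algorithm 1: CASCADE-RLHF**

1. Split $[0,1]$ into $B$ equal intervals, each with its own cascade. A pair $(s,a)$ is handled by the cascade whose interval contains $\|\phi(s,a)\|$. Its input is $\phi/\|\phi\|$, or a fixed unit vector if $\phi=0$. Fix an action $a_{\rm ref}$.
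2. Repeat:
   - Define $u(s,a)$ to be $\sum_z\bar c_z\hat r_z$, clipped to $[-1,1]$, if the pair is certified, and $1$ otherwise.
   - Set $\pi\leftarrow\mathtt{Opt}(u)$ and draw $K$ pairs from $d^\pi$. If all are certified, **return** $\pi$.
   - Store one uncertified pair $z$. Compare it $M$ times with $(s_{\rm init},a_{\rm ref})$. Clip its winning frequency to $[1/4,3/4]$ and let $\hat r_z$ be the logit.

When $k>d$, each cascade is replaced by a nearest-neighbor rule. This rule and the parameters are given in Appendix B.4.

### 5.2 Theoretical Guarantee of Algorithm CASCADE-RLHF

**Theorem 5.2.** On any sequence of unit vectors, a cascade stores at most $D=(dn)^{Cn}$ points. Whenever it certifies $x$, we have $\|\bar{\mathbf c}\|_2\le1/2$, $|1-\sum_z\bar c_z|\le1/n$, and

$$
\Big|f(x)-\sum_z\bar c_zf(z)\Big|\le C_1R\,n^{-1/(2q)}\qquad\text{for all }f\in\mathcal G_{R,p},
$$

where $C_1$ is an absolute constant.

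**Theorem 5.3.** With probability at least $1-\delta$, CASCADE-RLHF returns an $(\varepsilon+\varepsilon_{\rm opt})$-optimal policy. The numbers of queries, calls to $\mathtt{Opt}$ and draws from $d^\pi$ are each at most

$$
\exp\big(C\min\{d,k\}\log(d+k)\big)\,\log(2/\delta).
$$

**Corollary 5.4.** For $k\ge C$ and $\mathcal F\in\{\mathcal F_{R,p},\mathcal G_{R,p}\}$,

$$
cL(d,k)\le\log\mathsf Q(\mathcal F)\le C\min\{d,k\}\log(d+k).
$$

In particular, $\mathsf Q=d^{\Theta(k)}$ for $k\le\sqrt d$, and $\mathsf Q=k^{\Theta(d)}$ for $k\ge d^2$. If $C\le R^2/\epsilon^2\le\sqrt d$, the $\epsilon$-eluder dimension of $\mathcal F_{R,\infty}$ on the sphere is $d^{\Theta(R^2/\epsilon^2)}$.

*Proof Sketch.* Test (T1) makes the residual almost annihilate polynomials of degree $n$. Together with a bound on its higher moments, this gives $\int\psi_y\,d\alpha(y)$ an $L^2$ norm of $O(n^{-1/4})$, which is the NTK rate.

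For one ridge regression we prove $\sum_j\kappa_j\|Y_j\|^2\le6$. Test (T2) reduces this to $8/n$ for the average. The averaged residual therefore cuts off high degrees gradually, as a de la Vallée Poussin mean does. This concentrates the error on neurons with $|w^\top x|\lesssim n^{-1/2}$. These have probability $O(n^{-1/2})$, so Cauchy–Schwarz gives an $L^1$ error of $O(n^{-1/2})$.

Finally, (T2) involves only $d+1$ functions for each point stored at earlier levels. Each level thus increases the number of stored points by a factor of only $d\cdot\mathrm{poly}(n)$. See Appendix B. $\square$

## 6 Conclusion

For the bounded-weight neural class, the high-dimensional query complexity of RLHF is $d^{\Theta((RH/\varepsilon)^2)}$. Neural realizability alone therefore does not explain why few queries suffice, and passing to the NTK ball loses a square in the exponent.

Some questions are not settled here. For $\sqrt d<k<d^2$, our bounds on $\log\mathsf Q$ can differ by a factor of $O(\log d)$. Our lower bounds do not cover MDPs that have both few actions and small transfer error. Our algorithm is a kernel method, and we do not know whether gradient training of a network can match it.

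## A Proofs for the Lower Bounds

Below, $t$ is a standard Gaussian variable. The standard facts that we use are stated in Appendix C.

### A.1 Neural Indicator Functions

**Lemma A.1.** For every $n\ge1$ there is a function $g$, orthogonal to all polynomials of degree at most $2n$ in $t$, such that

$$
\|g\|_{L^p}\le2n^{-1/(2p)}\ \text{ for all }p\in[2,\infty],\qquad \mathbb E[g(t)\mathbb 1\{t>0\}]\ge\frac1{128\sqrt n}.
$$

*Proof.* Let $\Omega=8\sqrt n$ and $g_0(t)=\Omega^{-1}\int_\Omega^{2\Omega}\sin(\omega t)\,d\omega$. Then $|g_0(t)|\le\min\{1,2/(\Omega|t|)\}$. Hence $\mathbb Eg_0^2\le4/\Omega$ and $\|g_0\|_{L^p}\le n^{-1/(2p)}$.

The function $v(\omega)=\mathbb E[\sin(\omega t)\mathbb 1\{t>0\}]$ satisfies $v(0)=0$ and $v'=(2\pi)^{-1/2}-\omega v$. For $\omega\ge1$ this gives

$$
v(\omega)=\frac1{\sqrt{2\pi}}\int_0^\omega e^{(s^2-\omega^2)/2}\,ds\ge\frac{1-e^{-\omega^2}}{\sqrt{2\pi}\,\omega}\ge\frac1{4\omega}.
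$$

Thus $\mathbb E[g_0\mathbb 1\{t>0\}]\ge1/(64\sqrt n)$.

By Lemma C.1(a), the squared Hermite coefficients of $\sin(\omega t)$ up to degree $2n$ sum to at most

$$
e^{-\omega^2}\sum_{j\le2n}\frac{\omega^{2j}}{j!}\le4^ne^{-\omega^2/2}.
$$

For a polynomial $P$ of degree at most $2n$, Lemma C.1(b) now yields

$$
|\mathbb E[g_0P]|\le2^ne^{-16n}\|P\|_{L^2}\le18^ne^{-16n}\|P\|_{L^1}\le e^{-13n}\|P\|_{L^1}.
$$

By Hahn–Banach, some $g_1$ with $\|g_1\|_\infty\le e^{-13n}$ satisfies $\mathbb E[g_1P]=\mathbb E[g_0P]$ for all such $P$. Take $g=g_0-g_1$. $\square$

**Lemma A.2.** For every $n\ge1$ there are $N\ge ce^{L(d,n)/4}$ unit vectors $x_i$ with $\|x_i\|_1\ge\sqrt d/3$, and functions $e_i$, such that

$$
e_i(x_j)=\mathbb 1\{i=j\},\qquad e_i\in\mathcal F_{C_0n^{1/(2q)},\,p}\ \text{ for all }p\in[2,\infty].
$$

Here $C_0$ is an absolute constant.

*Proof.* For a unit vector $u$, let $f_u$ have weights $\nu(w)=g(w^\top u)\,\mathrm{sign}(u)/\sqrt d$, where $\mathrm{sign}(0)=1$. Then $f_u\in\mathcal F_{2n^{-1/(2p)},p}$. Let $\hat g_j$ and $\sigma_j$ be the Hermite coefficients of $g$ and of the step function. For unit $x$,

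$$
f_u(x)=\frac{x^\top\mathrm{sign}(u)}{\sqrt d}\sum_{j>2n}\sigma_j\hat g_j(x^\top u)^j .
$$

Cauchy–Schwarz, Lemma A.1 and Lemma C.1(c) give $|f_u(x)|\le Cn^{-1/2}(x^\top u)^{2n}$. If $\|u\|_1\ge\sqrt d/3$, then $f_u(u)\ge1/(384\sqrt n)$. In that case $\tilde f_u=f_u/f_u(u)$ lies in $\mathcal F_{768n^{1/(2q)},p}$ and satisfies $|\tilde f_u(x)|\le C_2(x^\top u)^{2n}$ for an absolute constant $C_2$.

Let $u,u'$ be independent and uniform on the sphere. Hölder's inequality gives $\|u\|_1^2\ge\|u\|_4^{-4}$, and $\mathbb E\|u\|_4^4=3/(d+2)$. By Markov's inequality, $\|u\|_1\ge\sqrt d/3$ with probability at least $2/3$. Also $\mathbb E(u^\top u')^{2n}=1/\Lambda$, where

$$
\Lambda=\prod_{i=0}^{n-1}\Big(1+\frac{d-1}{2i+1}\Big).
$$

Bounding each factor below gives $\log\Lambda\ge n\log(1+\frac d{4n})$. Using $\log(1+s)\ge s/(1+s)$ gives $\log\Lambda\ge\frac{d-1}2\log(1+\frac{2n}d)$. Together these show $\log\Lambda\ge L(d,n)/4$.

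Draw $\lceil\Lambda/(12C_2)\rceil$ independent uniform points. Keep $x_i$ if $\|x_i\|_1\ge\sqrt d/3$ and $C_2\sum_{j\ne i}(x_i^\top x_j)^{2n}\le1/2$. Each is kept with probability at least $1-\frac13-\frac16$, so some outcome keeps at least half of them.

On the kept points, the matrix $A_{ij}=\tilde f_{x_i}(x_j)$ has unit diagonal and off-diagonal absolute row sums at most $1/2$. Hence $A^{-1}$ has absolute row sums at most $2$. Set $e_i=\sum_j(A^{-1})_{ij}\tilde f_{x_j}$. $\square$

The function $L$ is increasing in each argument and homogeneous of degree one, and $L(d,n)\ge L(2,n)\to\infty$. Consequently, for any absolute constant $c'>0$,

$$
n=\lfloor c's\rfloor\ \text{ and }\ s\ge C\quad\Longrightarrow\quad N/3-3\ge\exp(cL(d,s)).\tag{1}
$$

Let $\psi^m(x)\in\mathbb R^{md}$ be the tangent feature of Du et al. Its blocks are $m^{-1/2}b_\ell\psi_x(w_\ell)$, with $b_\ell$ uniform on $[-1,1]$.

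**Lemma A.3.** Suppose that $e_1,\dots,e_N\in\mathcal G_{\rho,2}$ and $e_i(x_j)=\mathbb 1\{i=j\}$. With probability tending to one as $m\to\infty$, there are $\theta_i$ with $\|\theta_i\|\le2\rho$ and $\psi^m(x_j)^\top\theta_i=\mathbb 1\{i=j\}$.

*Proof.* The $\psi_{x_j}$ have a biorthogonal system of norm at most $\rho$. Their Gram matrix $\mathbf K$ is therefore invertible, with $(\mathbf K^{-1})_{ii}\le\rho^2$. The Gram matrix of the $\psi^m(x_j)$ converges to $\mathbf K/3$. The squared norm of the $i$-th minimum-norm interpolant thus converges to $3(\mathbf K^{-1})_{ii}<4\rho^2$. $\square$

### A.2 Proof of Theorem 4.1

Apply Lemma A.2 with $n=\lfloor k/(3C_0)^4\rfloor$. At $s_{\rm init}$, action $i\in[N]$ leads to an absorbing state $s_i$. The pair $(s_{\rm init},i)$ and all pairs at $s_i$ have feature $x_i$. For an unknown $i^*$, the reward is $(3\varepsilon/H)e_{i^*}$. It lies in $\mathcal F_{R,p}$ and takes values in $[0,1]$ on this MDP. An $\varepsilon$-optimal policy must choose $i^*$ with probability at least $2/3$.

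Run an algorithm with budget $Q$ under the zero reward. Let $T$ contain the indices appearing in its queries, and the index, if any, that its output chooses with probability at least $2/3$. Each trajectory involves one index, so $|T|\le2Q+1$.

If $i^*\notin T$, the run under $i^*$ with the same randomness is identical, and it fails. Averaging over $i^*$ gives $2/3\le(2Q+1)/N$. Now apply (1). $\square$

### A.3 Proof of Theorem 4.2

(i) Take $n=\lfloor(R/(6C_0\varepsilon))^2\rfloor$. At $s_{\rm init}$, action $i\in[N]$ has feature $x_i$, and an extra action $0$ has feature $0$. Every action leads to an absorbing state with feature $0$. The reward is $3\varepsilon e_{i^*}\in\mathcal F_{R/2,\infty}$. The argument of Appendix A.2 gives the query bound.

The baseline policy that plays action $0$ has zero trajectory features. The baseline assumption then asks only that a second-moment matrix be positive semidefinite, which is automatic.

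The absorbing state never has a bonus. Hence, for every policy $\pi$ and every elliptical bonus $b$, the regression target $Q^\pi(\cdot;r+b)-b$ equals $r$. By Lemma A.3, the parameter $\theta^0+3\varepsilon\theta_{i^*}$ fits it exactly and is within distance $R$ of the initialization $\theta^0$. The policy cover gives positive mass to every action at $s_{\rm init}$, so every best fit is exact. The transfer error is therefore zero.

(ii) Let $h=\lfloor H\rfloor$. Take $d=n=Ch$ with $C$ a large integer, so that Lemma A.2 gives $N\ge2^{h+1}$. Assign distinct $x_i$ to the edges of a binary tree of depth $h$, followed by an absorbing state with feature $0$. The reward is $e_{i^*}$ for an unknown last-level edge $i^*$.

Every $Q^\pi$ is supported on the $h$ edges of the path ending in $i^*$, with values in $[0,1]$. It therefore lies in $\mathcal F_{R,\infty}$ for $R=hC_0\sqrt n$.

Since $\gamma^{h-1}\ge1/e$, a $0.1$-optimal policy reaches $i^*$ with probability above $2/3$. A trajectory contains at most one last-level edge, so the argument of Appendix A.2 gives $2/3\le(2Q+1)/2^h$. $\square$

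### A.4 Proof of Theorem 4.3

Apply Lemma A.2 with $n=\lfloor c'\beta^{-2}\rfloor$. At $s_{\rm init}$, action $1$ has feature $x_1$, and action $i\ge2$ has feature $x_i/60$. Every action leads to an absorbing state with feature $0$.

Let $u=\mathrm{sign}(x_1)/\sqrt d$ and $\nu(w)=\mathrm{sign}(w^\top u)\,u$. The reward is

$$
f_\nu(x)=\frac{x^\top u}{\pi}\arcsin\frac{x^\top u}{\|x\|}\in\Big[0,\frac{\|x\|}2\Big],
$$

which lies in $\mathcal F_{1,\infty}$. Since $x_1^\top u\ge1/3$, action $1$ earns at least $1/30$. Every other action earns at most $1/120$.

Let $\psi_i$ be the tangent feature of action $i$. By Lemma A.3 and positive homogeneity, for each $i\ge2$ there is $\vartheta_i$ with $\psi_j^\top\vartheta_i=\mathbb 1\{i=j\}$ and $\|\vartheta_i\|^2\le C\sqrt n$.

In every phase, $\hat\Sigma_{\rm cov}=I+\sum_j\omega_j\psi_j\psi_j^\top$, where the weights $\omega_j\ge0$ sum to at most the number of phases. With at most $N-3$ phases, at least two indices $i\ge2$ have $\omega_i\le1$. For these, Cauchy–Schwarz gives

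$$
\psi_i^\top\hat\Sigma_{\rm cov}^{-1}\psi_i\ge\frac1{\vartheta_i^\top\hat\Sigma_{\rm cov}\vartheta_i}\ge\frac1{1+C\sqrt n}\ge\beta
$$

when $c'$ is small. Both actions have a bonus, so every policy in the output mixture plays action $1$ with probability at most $1/3$. The suboptimality is at least $\frac23(\frac1{30}-\frac1{120})=\frac1{60}$. Now apply (1). $\square$

## B Proofs for CASCADE-RLHF

### B.1 A Single Ridge Regression

Let $\mathcal H$ be the reproducing kernel Hilbert space of $G$ on the closed unit ball. Its elements are the series $\sum_j\kappa_j\langle T_j,y^{\otimes j}\rangle$ with symmetric tensors $T_j$, and the squared norm is $\sum_j\kappa_j\|T_j\|^2$. Let $\Pi_s$ be the orthogonal projection onto degrees at most $s$. We will use

$$
\kappa_{j-1}/\kappa_j\le(1+1/J)^{3/2}\le1+2/J.\tag{2}
$$

**Lemma B.1.** For every list $Z$ and unit vector $x$:

(a) $\|\mathbf c\|_2\le1/2$ and $\sum_j\kappa_j\|X_j\|^2\le\bar\kappa$.

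(b) $\sum_j\kappa_j\|Y_j\|^2\le6$.

(c) $\sum_{j\le s}\kappa_j\|X_j\|^2\le s+1$ for every integer $s\ge0$.

*Proof.* Write $\Phi(y)=\int G(y,z)\,d\alpha(z)=\sum_j\kappa_j\langle X_j,y^{\otimes j}\rangle$.

(a) The ridge coefficients minimize $\|\Phi\|_{\mathcal H}^2+\lambda\|\mathbf c\|^2$. This objective equals $\bar\kappa=\lambda/4$ at $\mathbf c=0$.

(b) We have $\sum_j\kappa_j\|Y_j\|^2=\iint(y-x)^\top(z-x)\,G(y,z)\,d\alpha(y)\,d\alpha(z)$. Decompose

$$
(y-x)^\top(z-x)=(y^\top z-1)+(1-x^\top y)+(1-x^\top z).
$$

The normal equations give $\Phi(z)=\lambda c_z$ for $z\in Z$. Each of the last two terms therefore contributes $-\lambda\sum_zc_z^2(1-x^\top z)\le0$. By (2) and (a), the first contributes

$$
-X_0^2+\sum_{j\ge1}(\kappa_{j-1}-\kappa_j)\|X_j\|^2\le2\bar\kappa/J\le6.
$$

(c) The sequence $(\kappa_j)$ is log-convex. By Lemma C.2, $G=1+SG$, where $S(y,z)$ is a power series in $y^\top z$ with nonnegative coefficients. These are at most $\kappa_j$, so the series converges on the closed ball. In particular $S(y,z)=\sum_i\chi_i(y)\chi_i(z)$ for some scaled monomials $\chi_i$, and $S(z,z)\le1$.

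Define

$$
G_Z(y,y')=G(y,y')-G(y,Z)(G(Z,Z)+\lambda I)^{-1}G(Z,y'),
$$

so that $\Phi=G_Z(\cdot,x)$ and $G-G_Z\succeq0$. We claim that $W=(1-S)G_Z$ is positive semidefinite.

For a finitely supported signed measure $\mu$ and a kernel $A$, write $A[\mu]=\iint A\,d\mu\,d\mu$. Identify a vector $v$ indexed by $Z$ with the measure $\sum_zv_z\delta_z$. Then

$$
G_Z[\mu]=\min_v\big\{G[\mu-v]+\lambda\|v\|^2\big\}.
$$

Let $v$ attain this minimum. Using $\chi_iv$ as a competitor for $\chi_i\mu$, we get

$$
(SG_Z)[\mu]=\sum_iG_Z[\chi_i\mu]\le(SG)[\mu-v]+\lambda\sum_zS(z,z)v_z^2\le G_Z[\mu].
$$

The last step uses $SG=G-1$. This proves the claim.

Put $\varphi=W(\cdot,x)$, so that $\Phi=\varphi\,G(\cdot,x)$. Since $W(x,x)=G_Z(x,x)/G(x,x)\le1$, Cauchy–Schwarz gives $W-\varphi\otimes\varphi\succeq0$. By the Schur product theorem,

$$
(1-\varphi\otimes\varphi)\,G=(G-G_Z)+(W-\varphi\otimes\varphi)\,G\succeq0.
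$$

By Lemma C.3, multiplication by $\varphi$ is a contraction of $\mathcal H$. In particular $\varphi=\varphi\cdot1$ is a power series, so multiplying by it never lowers degrees. Hence

$$
\|\Pi_s\Phi\|^2=\big\|\Pi_s\big(\varphi\,\Pi_sG(\cdot,x)\big)\big\|^2\le\|\Pi_sG(\cdot,x)\|^2\le s+1.\qquad\square
$$

The next lemma is the standard loss bound for online ridge regression.

**Lemma B.2.** Let a list grow by appending unit vectors $x_1,x_2,\dots$, and let $\alpha_i$ be the residual of $x_i$ against its predecessors. Then, for every $f\in\mathcal H$,

$$
\sum_i\Big(\int f\,d\alpha_i\Big)^2\le5\bar\kappa\,\|f\|_{\mathcal H}^2.
$$

*Proof.* Let $G_i=G(\cdot,x_i)$ and $T_i=\lambda(\lambda I+\sum_{i'<i}G_{i'}\otimes G_{i'})^{-1}$. Then $\int f\,d\alpha_i=\langle f,T_iG_i\rangle$. The Sherman–Morrison formula gives

$$
T_i-T_{i+1}=\frac{T_iG_i\otimes T_iG_i}{\lambda+\langle G_i,T_iG_i\rangle}.
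$$

The denominator is at most $5\bar\kappa$. Sum over $i$, using $T_1=I$ and $T_i\succeq0$. $\square$

### B.2 Proof of Theorem 5.2: The Number of Stored Points

Fix a finite input sequence. Let $N_l$ be the final total length of $Z_1,\dots,Z_l$, with $N_0=0$.

The left side of (T1) is $\sum_f(\int f\,d\alpha^l)^2$, where $f$ ranges over an orthonormal basis of $\Pi_n\mathcal H$. By Lemma B.2, at most $5\bar\kappa n^2\binom{d+n}n$ points enter $Z_l$ by failing (T1).

For (T2), use the convention $y_0=1$ and write

$$
(y-x)^\top(z-x)=\sum_{i=0}^d\xi_{z,i}\,y_i,\qquad \xi_z=(1-x^\top z,\;z-x),\qquad\|\xi_z\|^2\le8.
$$

The atom of $\alpha^{l'}$ at $x$ contributes nothing, because $\xi_x=0$. The left side of (T2) therefore equals

$$
-\sum_{l'<l}\sum_{z\in Z_{l'}}\sum_{i=0}^dc^{l'}_z\,\xi_{z,i}\int f_{z,i}\,d\alpha^l,\qquad f_{z,i}(y)=y_iG(y,z).
$$

By Lemma B.1(a), the squares of the coefficients $c_z^{l'}\xi_{z,i}$ sum to at most $2n$. A failure of (T2) thus implies

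$$
\sum_{z,i}\Big(\int f_{z,i}\,d\alpha^l\Big)^2>\frac1{2n}.
$$

This remains true when $z$ ranges over the final lists $Z_1,\dots,Z_{l-1}$, which gives one fixed family of $(d+1)N_{l-1}$ functions.

We have $\|f_{z,0}\|_{\mathcal H}^2=\bar\kappa$. For $i\ge1$, since symmetrization is a contraction, (2) gives $\|f_{z,i}\|_{\mathcal H}^2\le\sum_j\kappa_j^2/\kappa_{j+1}\le2\bar\kappa$. Applying Lemma B.2 to each function yields

$$
N_l-N_{l-1}\le5\bar\kappa n^2\binom{d+n}n+20n\bar\kappa^2(d+1)N_{l-1}.
$$

Since $\bar\kappa\le3n^2$, iterating gives $N_n\le(dn)^{Cn}$.

### B.3 Proof of Theorem 5.2: The Error at a Certified Point

From now on $\alpha=\frac1n\sum_l\alpha^l$, and $X_j,Y_j$ refer to this average. By convexity, (T1) and parts (a) and (c) of Lemma B.1 hold for it. This proves the two claims about $\bar{\mathbf c}$, since $X_0=1-\sum_z\bar c_z$. Lemma B.1(b) and (T2) give

$$
\sum_j\kappa_j\|Y_j\|^2\le\frac{6n+2n}{n^2}=\frac8n.\tag{3}
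$$

For $j\le J$ we have $\kappa_j\ge2^{-3/2}$. Using (T1) for $j\le n$, and Lemma B.1(c) on dyadic blocks above $n$, we obtain

$$
\sum_{j\le J}(j+1)^{-s}\|X_j\|^2\le Cn^{1-s}\qquad\text{for }s\in\{3/2,\,5/2\}.\tag{4}
$$

For $j<n$, use $\|Y_j\|\le\|X_j\|+\|X_{j+1}\|$ and (T1). For $j\ge n$, use (3). This gives

$$
\sum_{j\le J}(j+1)^{-1/2}\|Y_j\|^2\le Cn^{-3/2}.\tag{5}
$$

Let $\Psi(w)=\int\psi_y(w)\,d\alpha(y)$, and put $\tau_j=(1-j/J)_+\,\sigma_j$ and $\tau_{-1}=0$. With the maps $I_j$ of Lemma C.1, write $\Psi=E+x(F_0+F_1)$, where

$$
E=\int(y-x)\mathbb 1\{w^\top y>0\}\,d\alpha(y),\qquad F_0=\sum_j\tau_jI_j(X_j),\qquad F_1=\sum_j(\sigma_j-\tau_j)I_j(X_j).
$$

**The terms $E$ and $F_1$.** Lemma C.1(c) implies $\sigma_j^2\le C\kappa_j$ and $(\sigma_j-\tau_j)^2\le CJ^{-3/2}\kappa_j$. By (3) and Lemma B.1(a),

$$
\|E\|_{L^2}^2=\sum_j\sigma_j^2\|Y_j\|^2\le\frac Cn,\qquad\|F_1\|_{L^2}^2\le CJ^{-3/2}\bar\kappa\le\frac Cn.
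$$

**The term $F_0$.** By (4), $\|F_0\|_{L^2}^2\le Cn^{-1/2}$. We show that $F_0$ is concentrated where $t=w^\top x$ is small.

Let $Y'_j=\int x^\top(y-x)\,y^{\otimes j}\,d\alpha(y)$, so that $\|Y'_j\|\le\|Y_j\|$. Integrating Lemma C.1(d) against $\alpha$ gives

$$
tI_j(X_j)=\sqrt{j+1}\,I_{j+1}(X_{j+1}-Y_j)+\sqrt j\,I_{j-1}(X_{j-1}+Y'_{j-1}).
$$

Therefore

$$
tF_0=\sum_{j\le J}I_j\Big(\big(\sqrt j\,\tau_{j-1}+\sqrt{j+1}\,\tau_{j+1}\big)X_j-\sqrt j\,\tau_{j-1}Y_{j-1}+\sqrt{j+1}\,\tau_{j+1}Y'_j\Big).
$$

The coefficients of $Y_{j-1}$ and $Y'_j$ are $O((j+1)^{-1/4})$. The coefficient of $X_j$ is

$$
(1-j/J)\big(\sqrt j\,\sigma_{j-1}+\sqrt{j+1}\,\sigma_{j+1}\big)+O\big((j+1)^{-1/4}/J\big)=O\big((j+1)^{-5/4}\big),
$$

by Lemma C.1(c) and $j\le J$. Hence (4) and (5) give $\|tF_0\|_{L^2}^2\le Cn^{-3/2}$. By Cauchy–Schwarz, as in Carlson's inequality,

$$
\|F_0\|_{L^1}^2\le\mathbb E\Big[\frac1{1+nt^2}\Big]\cdot\mathbb E\big[(1+nt^2)F_0^2\big]\le Cn^{-1/2}\cdot n^{-1/2}.
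$$

**Conclusion.** We have shown that $\|\Psi\|_{L^1}\le Cn^{-1/2}$ and $\|\Psi\|_{L^2}\le Cn^{-1/4}$. Interpolation gives $\|\Psi\|_{L^q}\le Cn^{-1/(2q)}$ for $q\in[1,2]$. Since $\int f_\nu\,d\alpha=\mathbb E[\Psi^\top\nu]$, Hölder's inequality completes the proof. $\square$

### B.4 Proofs of Theorem 5.3 and Corollary 5.4

Put $\eta=\varepsilon/(4H)$. Choose $n=\lceil Ck\rceil$ so that $C_1Rn^{-1/(2q)}\le\eta/3$ and $1/n\le\eta/3$. We may assume $C_1\ge2$.

If $k\le d$, use cascades, with $D$ as in Theorem 5.2. If $k>d$, certify $x$ when some stored $z$ is within distance $n^{-1/2}$, and give that point coefficient $1$. This rule stores at most $D=(3\sqrt n)^d$ points. Its error obeys the same bound, because

$$
\|\psi_x-\psi_z\|_{L^q}\le\|x-z\|+(\angle(x,z)/\pi)^{1/q}\le2n^{-1/(2q)}.
$$

In both cases $\|\bar{\mathbf c}\|_1\le\sqrt D$. Set

$$
B=\Big\lceil\frac{6R\sqrt D}\eta\Big\rceil,\qquad\delta'=\frac\delta{3(BD+1)},\qquad K=\Big\lceil\frac{\log(1/\delta')}\eta\Big\rceil,\qquad M=\big\lceil CB^2\log(2/\delta')\big\rceil.
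$$

Every phase except the last stores a point, so there are at most $BD+1$ phases. Since $R/\eta\le4\sqrt k$, the resource bounds follow.

Let $\tilde r=r-r(s_{\rm init},a_{\rm ref})\in[-1,1]$. This shift does not change suboptimality. By Hoeffding's inequality and a union bound over phases, the following hold with probability at least $1-\delta$:

- Every call to $\mathtt{Opt}$, run with confidence $1-\delta'$, succeeds.
- Every label is within $1/B$ of the value of $\tilde r$ at its pair.
- The returned policy has $d^\pi(U)\le\eta$, where $U$ is the set of uncertified pairs.

Consider a certified pair with feature $\ell x$, where $\|x\|=1$. The function $f$ is positively homogeneous and bounded by $R$ on the sphere. Every label in the same interval is therefore within $2R/B$ of $\ell f(z)-r(s_{\rm init},a_{\rm ref})$. It follows that, at this pair,

$$
|u-\tilde r|\le C_1Rn^{-1/(2q)}+\frac1n+\frac{2R\sqrt D}B\le\eta.
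$$

Thus $\tilde r-\eta\le u\le\tilde r+\eta+2\cdot\mathbb 1_U$ everywhere, and

$$
V^*_{\tilde r}\le V^*_u+H\eta\le V^\pi_u+\varepsilon_{\rm opt}+H\eta\le V^\pi_{\tilde r}+\varepsilon_{\rm opt}+4H\eta.
$$

This proves Theorem 5.3. Applying it with accuracy $\varepsilon/2$ and $\varepsilon_{\rm opt}=\varepsilon/2$, and using Theorem 4.1, gives the bounds on $\mathsf Q$.

For the eluder dimension, consider a sequence that is independent at some scale $\epsilon'\ge\epsilon$. Each $x_i$ then has a difference of functions $f\in\mathcal G_{2R,\infty}$ with $|f(x_i)|>\epsilon'$ and $\sum_{j<i}f(x_j)^2\le\epsilon'^2$. Run a cascade with $n=\lceil(4C_1R/\epsilon)^2\rceil$, storing every uncertified point. If $x_i$ were certified, Theorem 5.2 would give $|f(x_i)|\le\epsilon/2+\epsilon'/2$, a contradiction. So every point is stored, and the length is at most $(dn)^{Cn}$.

The matching lower bound is witnessed by the functions $2\epsilon e_i$ and $0$, from Lemma A.2 with $n=\lfloor(R/(2C_0\epsilon))^2\rfloor$. $\square$

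## C Technical Tools

Let $h_j$ be the orthonormal Hermite polynomials. There are linear maps $I_j$ from order-$j$ tensors to $L^2(\mathcal N(0,I_d))$ with $I_j(y^{\otimes j})=h_j(w^\top y)$ for unit $y$. Their ranges are mutually orthogonal. Each depends only on the symmetrization of its argument and is isometric on symmetric tensors (Janson, 1997).

**Lemma C.1 (Hermite expansions).**

(a) $\mathbb E[e^{i\omega t}h_j(t)]=(i\omega)^je^{-\omega^2/2}/\sqrt{j!}$.

(b) A polynomial $P$ of degree at most $s$ satisfies $\|P\|_{L^2}\le3^s\|P\|_{L^1}$.

(c) The coefficients $\sigma_j=\mathbb E[\mathbb 1\{t>0\}h_j(t)]$ satisfy

$$
|\sigma_j|\le C(j+1)^{-3/4},\qquad\big|\sqrt j\,\sigma_{j-1}+\sqrt{j+1}\,\sigma_{j+1}\big|\le C(j+1)^{-5/4}.
$$

(d) $(w^\top x)\,I_j(y^{\otimes j})=\sqrt{j+1}\,I_{j+1}(x\otimes y^{\otimes j})+\sqrt j\,(x^\top y)\,I_{j-1}(y^{\otimes(j-1)})$.

*Proof.* Part (a) is Gaussian integration by parts. Part (b) follows from hypercontractivity, $\|P\|_{L^4}\le3^{s/2}\|P\|_{L^2}$, and Hölder's inequality.

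In (c), the second expression is $\mathbb E[t_+h_j(t)]$. For $j\ge2$, integration by parts evaluates the two expressions as $h_{j-1}(0)/\sqrt{2\pi j}$ and $h_{j-2}(0)/\sqrt{2\pi j(j-1)}$. Now use $h_{2i}(0)^2=4^{-i}\binom{2i}i\le C(i+1)^{-1/2}$ and $h_{2i+1}(0)=0$.

For (d), differentiate $e^{w^\top y-\|y\|^2/2}=\sum_jI_j(y^{\otimes j})/\sqrt{j!}$ with respect to $y$ in direction $x$, and compare terms of degree $j$. $\square$

**Lemma C.2 (Kaluza, 1928).** If $\kappa_0=1$, $\kappa_j>0$ and $\kappa_j^2\le\kappa_{j-1}\kappa_{j+1}$ for all $j\ge1$, then $1-1/\sum_j\kappa_js^j$ has nonnegative Taylor coefficients.

**Lemma C.3 (Multiplier criterion; Agler & McCarthy, 2002).** Let $\mathcal H$ have reproducing kernel $G$. If $(1-\varphi(y)\varphi(z))G(y,z)$ is positive semidefinite, then $\varphi f\in\mathcal H$ and $\|\varphi f\|\le\|f\|$ for every $f\in\mathcal H$.
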